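# The Price of Sparse Predictors in Continual Classification: Tight Rates over All Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Karpel, Evron, Meir and Soudry (2026) consider a stream of logistic tasks whose teacher has a fraction $s$ of nonzero entries. They show that a sign weighted L1 regularizer attains excess risk $O(s)$ while keeping every predictor sparse. We determine how far any regularizer can improve on this without giving up sparse predictors. Our lower bound allows nonconvex, nonseparable penalties that depend on all past predictors, stored at infinite precision. Separable elastic-net penalties match it. This gives the optimal excess risk, up to constants, jointly in the teacher's sparsity, the task size, the number of tasks $T$, and the density of the predictors. For predictors of density $2s$, the risk first falls as $s/T$. It then stalls at $(s\log(1/s))^{3/2}$ from about $s^{-1/2}$ tasks until nearly $s^{-1}$ tasks, and we compute the leading constant on this plateau. We also show that the cubed logarithm in the task-size condition of Karpel et al. is necessary, for every reweighted weight decay on diagonal linear networks of any depth at least two.

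## 1 Introduction

A continual learner receives tasks one at a time and cannot revisit their data. Regularization methods preserve what it has learned by adding a penalty, built from earlier solutions, to the loss of each new task (Kirkpatrick et al., 2017). The past predictors then serve as the learner's memory.

Karpel et al. (2026) study how such penalties can exploit a sparse teacher in high-dimensional logistic regression. Let $s$ be the fraction of nonzero teacher entries and $\delta$ the number of samples per task divided by the dimension. Their sign weighted L1 regularizer (SW-L1) arises from weighted L2 regularization of a two-layer diagonal linear network. It attains excess risk $O(s/\delta)$ from the second task on, provided that $\delta\gtrsim s\log^3(1/s)$. Their proof also shows that its predictors have at most a $33s/32$ fraction of nonzero entries. They complement this with a lower bound $\Omega(\min\{1,s/\delta\})$ for separable homogeneous penalties.

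That lower bound leaves two questions open. Can other penalties keep the predictors sparse and still benefit fully from more tasks? And can many tasks make up for each task being smaller than $s\log^3(1/s)$?

We answer both by finding the optimal rate over all regularizers. Write $L=\log(1/s)$. For fixed $\delta$, any fixed $\epsilon\in(0,\frac12)$, and predictors with at most a $2s$ fraction of nonzero entries, the rate is as follows.

| Number of tasks | Optimal excess risk |
|---|---|
| $2\le T\le s^{-1/2}L^{-3/2}$ | $s/T$ |
| $s^{-1/2}L^{-3/2}\le T\le s^{-1+\epsilon}$ | $(sL)^{3/2}$ |
| $s^{-1}\le T\le s^{-2}L^{-3}$ | $(TL)^{-3/2}$ |
| $T\ge s^{-2}L^{-3}$ | $s/T$ |

Joint training on all the data has rate $s/T$ throughout. So the $O(s)$ guarantee can be improved polynomially with equally sparse predictors. Yet every regularizer with such predictors falls behind joint training by a factor $s^{-1/2+o(1)}$ at $T=1/s$.

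The contributions are as follows.

- We give matching upper and lower bounds on the excess risk over all regularizers whose predictors have a given density (Theorem 2).
- We find the exact leading constant on the plateau (Theorem 3).
- We find the density needed to keep up with joint training. It jumps from about $s$ to about $\sqrt s$ as $T$ passes $s^{-1/2}$ (Corollary 4).
- We show that the task-size condition for SW-L1 is necessary for all reweighted weight decay, at horizons up to nearly $1/s$ (Corollary 5).

## 2 Setting: Regularized Continual Learning with Sparse Predictors

**Statistical data model.** We use the model of Karpel et al. (2026). The entries of the teacher $w^\star\in\mathbb R^d$ are independent. Each is zero with probability $1-s$ and is otherwise drawn from $\mathcal N(0,\nu^2/s)$, whose density we denote by $\gamma$. Given the teacher, the tasks $(X_t,y_t)$, $t=1,\dots,T$, are independent. Each has $n$ independent samples with $x\sim\mathcal N(0,I_d/d)$, $y\in\{0,1\}$, and
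$$\mathbb P(y=1\mid x)=\pi(x^\top w^\star),\qquad \pi=\rho+(1-2\rho)\phi',\qquad \phi(u)=\log(1+e^u).$$
Here $\nu>0$ is the signal strength and $\rho\in[0,\frac12)$ is the label noise.

**Studied algorithms.** We leave the loss and the penalty unrestricted.

> **Algorithm 1: General regularized continual learning**
>
> For $t=1,\dots,T$, use $w_1,\dots,w_{t-1}$ to choose a loss $\ell_t:\{0,1\}\times\mathbb R\to\mathbb R$ and a penalty $f_t:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, and set
> $$w_t=\arg\min_w\ \sum_{i=1}^n\ell_t(y_{t,i},x_{t,i}^\top w)+f_t(w).$$
> Output any function $\hat w$ of $w_1,\dots,w_T$.

All choices are measurable and may depend on the model parameters. We assume that the minimum is attained and that $w_t$ is the first minimizer in a fixed order, such as the lexicographic one.

This includes L2, L1 and SW-L1. It also includes any penalty on the parameters $\theta$ of a linear network: take $f_t(w)$ to be the least penalty among the $\theta$ that represent $w$. If $\theta_t$ is picked among these minimizers by a fixed rule, it is a function of $w_1,\dots,w_t$.

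**Loss metric.** The excess risk is $\mathcal E(w)=\mathcal L(w)-\inf\mathcal L$, where
$$\mathcal L(w)=\mathbb E_x\big[\phi(x^\top w)-\pi(x^\top w^\star)\,x^\top w\big].$$

**Asymptotic regime.** As in the source paper, $n,d\to\infty$ with $n/d\to\delta$ while the other parameters stay fixed. Limits in $s$ are taken afterwards. A learner has *density at most $b$* if
$$\limsup_{d\to\infty}\ \max_{t\le T}\ \mathbb E\|w_t\|_0/d\le b.$$
Let $R(b)$ be the infimum of $\limsup_d\mathbb E\,\mathcal E(\hat w)$ over such learners. Let $R_{\rm joint}$ be the same infimum over all estimators that see all $nT$ samples. Our proofs do not use state evolution, so they need no uniqueness assumption for it.

**Notation.** $Z$ is a standard Gaussian and $\bar\Phi(x)=\mathbb P(Z>x)$. Subscripts on $\Theta$ and $\Omega$ list the parameters on which the constants depend. Let $h(q)=\mathbb E\phi''(qZ)$, and let $r\in(0,1]$ solve $rh(r\nu)=(1-2\rho)h(\nu)$. We write
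$$L=\log\frac1s,\qquad B=\log\frac1b,\qquad g=\log\Big(1+\frac1{\sqrt{bT}}\Big),$$
$$\kappa=\frac{r^2h(r\nu)}2,\qquad \mathcal I=\mathbb E\,\frac{\pi'(\nu Z)^2}{\pi(\nu Z)(1-\pi(\nu Z))},\qquad \sigma=\frac1{\sqrt{\delta\mathcal I}}.$$

## 3 Analysis over All Regularizers

### 3.1 A Zero Coordinate Censors Its Feature

One real number can encode a whole dataset, so sparsity alone does not limit what a vector stores. The limit comes from the fact that $w_t$ minimizes a regularized loss.

**Proposition 1 (Censoring).** *Fix $w_1,\dots,w_{t-1}$, the labels $y_t$, and all columns of $X_t$ except column $j$. There is a vector $w^\circ$ such that, for every value of column $j$, either $w_{t,j}\ne0$ or $w_t=w^\circ$.*

*Proof.* On the hyperplane $\{w_j=0\}$ the objective does not depend on column $j$. If $w_t$ lies in this hyperplane, it is the first minimizer of the restricted objective. ∎

So the learner sees nothing of column $j$, beyond the fact that $w_{t,j}=0$, unless it makes that coordinate nonzero.

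**Intuition.** Each task offers one Gaussian observation of $w^\star_j$, with noise level $\sigma$. For a null coordinate, the learner can afford to see this observation with probability about $b$. It might therefore look only beyond $\sqrt{2B}$ standard deviations. Over $T$ tasks the noise contributes at most about $\sqrt{2\log T}$. When $T\ll1/b$, coefficients smaller than $A=\sigma(\sqrt{2B}-\sqrt{2\log T})$ are then missed, and their energy is of order $(sA^2)^{3/2}$. The theorems below show that no adaptive choice of penalties avoids this loss.

### 3.2 The Optimal Rate

**Theorem 2 (Optimal excess risk at every density).** *There is an absolute constant $s_0>0$ such that, for all $s\le s_0$, $\delta>0$, $T\ge2$ and $2s\le b\le\frac12$,*
$$R(b)=\Theta_{\nu,\rho}\left(\min\left\{1,\ \frac{s}{\delta T}+\Big(\frac{s\log(1/s)}{\delta T}\Big)^{3/2}+\Big(\frac{s\log^2\big(1+1/\sqrt{bT}\big)}{\delta\log(1/b)}\Big)^{3/2}\right\}\right).$$
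*The same formula without the last summand gives $R_{\rm joint}$. The upper bound is attained with the logistic loss and separable convex penalties.*

The last summand is the price of sparse predictors. Setting $b=2s$ gives the table in the introduction.

**The matching regularizer.** The construction uses elastic-net penalties in which each coordinate's L1 weight depends on that coordinate's history. The first task selects the large coefficients. A sequence of elimination rounds then searches for smaller ones, and the remaining tasks estimate the selected coefficients. Its purpose is to show tightness: it knows the model parameters, and only its final output is designed to classify well.

### 3.3 The Plateau Has an Exact Constant

**Theorem 3 (Sharp risk on the plateau).** *Fix $\nu,\rho,\delta$ and $\frac12<\beta<\alpha\le1$. Let $s\to0$ with $T=s^{-\beta+o(1)}$, $b=s^{\alpha+o(1)}$ and $b\ge2s$. Then*
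$$R(b)=(1+o(1))\ \frac{2r^2h(r\nu)}{3\nu\sqrt\pi}\ \big(\sqrt\alpha-\sqrt\beta\big)^3\Big(\frac{s\log(1/s)}{\delta\,\mathcal I}\Big)^{3/2}.$$

In this range, polynomially more tasks or polynomially denser predictors improve only the constant. The upper bound uses the model's negative log-likelihood as the loss on some tasks. For $\rho=0$ this is the logistic loss.

### 3.4 The Density Needed to Match Joint Training

**Corollary 4 (The required density jumps).** *Fix $\nu,\rho,\delta$, $\beta\ge0$ and $\alpha\in[0,1]$. Let $s\to0$ with $2\le T=s^{-\beta+o(1)}$ and $b=s^{\alpha+o(1)}\in[2s,\frac12]$. Then $R(b)/R_{\rm joint}=s^{o(1)}$ if and only if $\beta\le\frac12$ or $\alpha\le\frac{1+\beta}3$.*

Up to factors $s^{o(1)}$, the required density is $s$ until $T=s^{-1/2}$, where it jumps to $\sqrt s$. It then decreases as $(s/T)^{1/3}$ and returns to $s$ at $T=s^{-2}$. For a teacher with $k$ nonzero entries, the jump is from $k$ to $\sqrt{kd}$ coordinates.

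## 4 Diagonal Network Analysis

A diagonal linear network of depth $D\ge2$ represents $w=\theta_{(1)}\odot\cdots\odot\theta_{(D)}$. By the AM–GM inequality, weighted L2 regularization of its parameters induces the penalty
$$f_t(w)=\sum_{j=1}^d c_{t,j}(\operatorname{sign}w_j)\,|w_j|^{2/D},\qquad 0<c_{t,j}(\cdot)<\infty.\tag{1}$$
SW-L1 is the case $D=2$ with weights computed from $w_{t-1}$. We allow the weights to be any function of the past predictors. These penalties force the density to be at most $\delta$, so the next result needs no sparsity assumption on the predictors.

**Corollary 5 (Many small tasks do not replace a large one).** *Fix $\epsilon\in(0,1)$. Let $s\le s_0$, $2s\le\delta\le\frac12$ and $2\le T\le\delta^{-1+\epsilon}$. Every learner that uses penalties of the form (1) satisfies*
$$\limsup_d\mathbb E\,\mathcal E(\hat w)=\Omega_{\nu,\rho,\epsilon}\Big(\min\Big\{1,\Big(\frac{s\log(1/\delta)}{\delta}\Big)^{3/2}\Big\}\Big).$$

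**The cubed logarithm is necessary.** For $s\ll\delta\ll sL^3$, this bound exceeds $s/\delta$ by an unbounded factor. The $O(s/\delta)$ guarantee of Karpel et al. therefore fails below their task-size condition, for any tuning, weighting or depth. In this range the corollary also strengthens their lower bound for the penalties (1).

When $\delta=O(sL)$, the excess risk stays bounded away from zero for $\delta^{-1+\epsilon}$ tasks. By Theorem 2, joint training has vanishing excess risk once $T\gg L$.

## 5 Related Work & Discussion

**Sparse continual and streaming learning.** The closest work is Karpel et al. (2026). Their lower bounds concern L1, separable homogeneous penalties, and dense teachers. Ours covers every penalty and depends only on the density of the predictors. Streaming sparse regression methods obtain fast rates by keeping a dense auxiliary vector (Steinhardt et al., 2014), and Guo et al. (2026) keep a quadratic summary of past tasks. Theorem 2 quantifies what is lost when sparse predictors are the only memory.

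**Memory and communication constraints.** Shamir (2014), Steinhardt and Duchi (2015), Braverman et al. (2016) and Acharya et al. (2020) prove lower bounds for sparse estimation with a limited number of bits. Those bounds do not apply here, because a sparse real vector has no bit limit. We follow their strategy of testing one coordinate at a time. Summing Hellinger distances over rounds is also taken from Braverman et al. and Acharya et al., who rely on Jayram (2009). The resource bound comes instead from Proposition 1, an elementary leave-one-out argument.

**Thresholding and screening.** The threshold $\sqrt\alpha-\sqrt\beta$ appears in the upper bounds of Amiraz et al. (2022) for distributed support recovery by voting; see also Fonseca and Nadler (2023). Our construction combines such voting with the repeated elimination of distilled sensing (Haupt et al., 2011). The observation model that Proposition 1 produces is that of censoring sensors (Rago et al., 1996).

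**Open directions.** Our lower bound concerns exact zeros and exact minimizers. Tiny nonzero entries can store gradients, as the construction shows. It would be useful to know whether a fixed penalty that sees only $w_{t-1}$ can attain Theorem 2. Correlated features and changing teachers also remain open.

# Supplementary Materials: Proofs

## A Auxiliary Lemmas

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le H$. The letter $C$ denotes absolute constants. Two Gaussian facts are used repeatedly. For $x\ge0$,
$$\mathbb E[Z^2;|Z|>x]\le3e^{-x^2/4},\qquad \int_{\mathbb R}\mu^2\,\mathbb P(|\mu+Z|\le x)\,d\mu=\tfrac23x^3+2x.\tag{2}$$
The first follows from $\mathbb E[Z^2e^{Z^2/4}]=2\sqrt2$, and the second from Fubini's theorem.

For $w\ne0$ let $\mathsf N(w)=\nu\sqrt d\,w/\|w\|$, and let $\mathsf N(0)$ be a fixed vector of the same norm. Put $e(w)=\|\mathsf N(w)-w^\star\|^2/d$.

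**Lemma 6 (Excess risk and coefficient error).** *The following hold as $d\to\infty$.*

1. *For $\eta\in(0,1)$ there is $e_\eta>0$, depending only on $\eta,\nu,\rho$, such that every estimator satisfies $\mathbb E\mathcal E(\hat w)\ge(1-\eta)\kappa\,\mathbb E\min\{e(\hat w),e_\eta\}-o(1)$.*
2. *There is $c_0=c_0(\nu,\rho)>0$ such that every estimator satisfies $\mathbb E\mathcal E(\hat w)\ge c_0\,\mathbb E\,e(\hat w)-o(1)$.*
3. *If $\|\bar w-w^\star\|^2/d$ converges in probability to a constant $x\le\nu^2/2$, then $\limsup\mathbb E\mathcal E(r\mathsf N(\bar w))\le\kappa x(1+x/\nu^2)$.*

*Proof.* Let $F(q)=\mathbb E\phi(qZ)$. It is strictly convex, and Stein's lemma gives $F'(q)=qh(q)$. Let $\nu_d=\|w^\star\|/\sqrt d$, and let $q_d$ solve $F'(q_d)=(1-2\rho)F'(\nu_d)$. Then $\nu_d\to\nu$ and $q_d\to r\nu$ in probability.

Write $q=\|w\|/\sqrt d$, and let $\vartheta$ be the angle between $\mathsf N(w)$ and $w^\star$. Then $\mathcal L(w)=F(q)-qF'(q_d)\cos\vartheta$, so
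$$\mathcal E(w)=\big[F(q)-F(q_d)-F'(q_d)(q-q_d)\big]+qF'(q_d)(1-\cos\vartheta).\tag{3}$$
Both terms are nonnegative, and $r\nu F'(r\nu)=2\kappa\nu^2$. Moreover, $e(w)-2\nu^2(1-\cos\vartheta)$ tends to zero in $L^1$, uniformly in $w$.

If $q\ge(1-\eta)r\nu$, the second term of (3) is at least $(1-\eta)\kappa e(w)-o_P(1)$. Otherwise the first term is at least a positive constant minus $o_P(1)$, by strict convexity. Since $\mathcal E\ge0$, part 1 follows by bounded convergence. Part 2 follows from part 1 because $2\nu^2(1-\cos\vartheta)\le4\nu^2$.

In part 3 we have $q=r\nu$, so $\mathcal E=2\kappa\nu^2(1-\cos\vartheta)+o_P(1)$ and $\mathcal E\le\log2+r\nu$. With probability tending to one, $\vartheta$ is acute and $\sin^2\vartheta\le x/\nu^2+o_P(1)$. Finally, $2(1-\sqrt{1-z})\le z(1+z)$ on $[0,1]$. ∎

Next fix a coordinate $j$, and draw $w$ from the prior conditioned on $w_j=0$. Let $P$ and $P_a$ be the laws of one task under the teachers $w$ and $w+a\mathbf e_j$. Let $p(y\mid u)=\pi(u)^y(1-\pi(u))^{1-y}$, and define
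$$\psi_i=\partial_u\log p(y_i\mid x_i^\top w),\qquad V=(X_{-j},y),\qquad Z=\frac{\sqrt d}{\|\psi\|}\sum_i\psi_ix_{ij}.$$
Under $P$, column $j$ is independent of $V$. Hence $Z$ is standard Gaussian and independent of $V$. Let $\Lambda_m(z)=e^{mz-m^2/2}$, and let $Q_m$ have density $\Lambda_m(Z)$ with respect to $P$. The law of $V$ is the same under $P$ and $Q_m$.

**Lemma 7 (Local asymptotic normality in one coordinate).** *For every $a\in\mathbb R$, $\mathbb E_w\mathrm{TV}(P_a,Q_{a/\sigma})\to0$. This expectation does not depend on $j$.*

*Proof.* For $k=1,2,3$ we have $|\pi^{(k)}|\le(1-2\rho)\phi''\le\min\{\pi,1-\pi\}$. So the first three derivatives of $\log p(y\mid\cdot)$ are bounded. With $\psi_i'$ denoting the second derivative,
$$\log\frac{dP_a}{dP}=a\frac{\|\psi\|}{\sqrt d}Z+\frac{a^2}2\sum_i\psi_i'x_{ij}^2+O\Big(\sum_i|x_{ij}|^3\Big).$$
By the law of large numbers and the information identity, $\|\psi\|^2/d\to\delta\mathcal I$ and $\sum_i\psi_i'x_{ij}^2\to-\delta\mathcal I$ in probability. The remainder is $O_P(d^{-1/2})$. Thus $dP_a/dP-\Lambda_{a/\sigma}(Z)\to0$ in probability.

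The expected total variation equals $\mathbb E(\Lambda_{a/\sigma}(Z)-dP_a/dP)_+$. It tends to zero because $\Lambda_{a/\sigma}(Z)$ has a fixed integrable law. ∎

The next lemma is a weak form of the inequality of Jayram (2009). We include a short proof.

**Lemma 8 (Chain rule).** *Let $\mathsf P,\mathsf Q$ be laws of $(M_1,\dots,M_T)$. Let $h_t$ be the squared Hellinger distance between their conditional laws of $M_t$ given $M_{<t}$. Then $\mathrm{TV}(\mathsf P,\mathsf Q)\le3(\mathbb E_{\mathsf P}\sum_th_t)^{1/3}$.*

*Proof.* Let $x=\mathbb E_{\mathsf P}\sum_th_t$. We may assume $0<x<1$. Set $\omega=x^{2/3}$. Let $\mathsf Q'$ follow $\mathsf Q$ at step $t$ if $h_1+\dots+h_t\le\omega$, and follow $\mathsf P$ otherwise. The conditional squared distances $h_t'$ between $\mathsf P$ and $\mathsf Q'$ sum to at most $\omega$ on every path. Conditioning on $M_1$ and using induction on $T$ gives
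$$\int\sqrt{d\mathsf P\,d\mathsf Q'}\ge\Big(1-\frac{h_1'}2\Big)\Big(1-\frac{\omega-h_1'}2\Big)\ge1-\frac\omega2.$$
Hence $\mathrm{TV}(\mathsf P,\mathsf Q')\le\sqrt\omega$. The laws $\mathsf Q$ and $\mathsf Q'$ can be coupled to agree unless $\sum_th_t>\omega$. This event has $\mathsf Q'$-probability at most $x/\omega+\sqrt\omega$. The total is $2\sqrt\omega+x/\omega=3x^{1/3}$. ∎

## B Lower Bounds: Proofs for Section 3

### B.1 What the Predictors Reveal About One Coordinate

Define
$$\xi_m=\big(\sqrt{\Lambda_m(Z)}-1\big)^2,\qquad S(m)=\inf_{K\ge0}\ T\big(Kb+\mathbb E(\xi_m-K)_+\big).$$
The function $S$ is even. Let $\mathsf P_{j,a}$ be the law of $(w_1,\dots,w_T)$ given $w^\star_j=a$.

**Lemma 9.** *Let $s\le\frac12$. For every learner of density at most $b$ and every $a\in\mathbb R$,*
$$\limsup_d\frac1d\sum_j\mathrm{TV}(\mathsf P_{j,a},\mathsf P_{j,0})\le8\,S(a/\sigma)^{1/3}.$$

*Proof.* Let $m=a/\sigma$ and fix $K\ge0$. Condition on the other teacher coordinates. Since $T$ is fixed, Lemma 7 lets us replace tasks drawn from $P_a$ by tasks drawn from $Q_m$, at an average cost of $o(1)$.

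At task $t$, condition also on the past predictors and on $V$. Let $\mathcal A$ be the set of values of column $j$ for which $w_{t,j}\ne0$. Let $p$ and $q$ be its conditional probabilities under $P$ and $Q_m$.

By Proposition 1, $w_t$ is constant outside $\mathcal A$. By data processing, the squared Hellinger distance between its two conditional laws is at most
$$\mathbb E[\xi_m;\mathcal A]+\big(\sqrt{1-p}-\sqrt{1-q}\big)^2.\tag{4}$$
It is also at most $\mathbb E\xi_m$.

If $p\le\frac12$, the last term of (4) is at most
$$2(q-p)^2\le8(\sqrt q-\sqrt p)^2\le8\,\mathbb E[\xi_m;\mathcal A],$$
where the final step is the triangle inequality in $L^2(P)$. Also $\mathbb E[\xi_m;\mathcal A]\le Kp+\mathbb E(\xi_m-K)_+$. If $p>\frac12$, then $\mathbb E\xi_m\le2Kp+\mathbb E(\xi_m-K)_+$. In both cases the squared distance is at most
$$9\big(Kp+\mathbb E(\xi_m-K)_+\big).$$

The law of $V$ is the same under both measures. By convexity of $H^2$, the bound remains valid without conditioning on $V$, with $p$ replaced by its average.

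Apply Lemma 8. Then average over the other teacher coordinates and over $j$, using convexity of total variation and concavity of the cube root. For each $t$,
$$\frac1d\sum_j\mathbb P(w_{t,j}\ne0\mid w^\star_j=0)\le\frac{\mathbb E\|w_t\|_0}{(1-s)d}\le2b+o(1).$$
Taking the infimum over $K$ gives the bound $3(18S(m))^{1/3}\le8S(m)^{1/3}$. ∎

**Lemma 10.**

1. *If $b\le\frac12$, $0<\epsilon\le1$ and $0\le m\le\epsilon g/(4\sqrt B)$, then $S(m)\le16\epsilon^2$.*
2. *In the regime of Theorem 3, for fixed $\epsilon>0$, $S(m)\to0$ uniformly over $0\le m\le(\sqrt\alpha-\sqrt\beta-\epsilon)\sqrt{2L}$.*

*Proof.* For part 1, let $z=4\sqrt B\ge1$ and $K=(e^{mz}-1)^2$. Since $g\le3B/2$, we have $m\le z/2$. By convexity,
$$e^{mz}-1\le e^{\epsilon g}-1\le\epsilon(e^g-1)=\epsilon/\sqrt{bT},$$
so $TKb\le\epsilon^2$.

On $|Z|\le z$ we have $|\log\sqrt{\Lambda_m}|\le mz$, and hence $\xi_m\le K$. On $|Z|>z$, the inequality $|e^x-1|\le|x|\max\{1,e^x\}$ gives $\xi_m\le m^2Z^2(1+\Lambda_m)$. A change of measure and (2) yield
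$$
\begin{aligned}
\mathbb E(\xi_m-K)_+&\le m^2\,\mathbb E[Z^2;|Z|>z]+m^2\,\mathbb E[(Z+m)^2;|Z+m|>z]\\
&\le5m^2\,\mathbb E[Z^2;|Z|>z/2]\le15m^2b\le15Kb.
\end{aligned}
$$

For part 2, let $z=\sqrt{2\alpha L}\ge m$ and $K=\Lambda_m(z)=s^{-\alpha}e^{-(z-m)^2/2}\ge1$. Since $\xi_m\le\max\{1,\Lambda_m\}$,
$$\mathbb E(\xi_m-K)_+\le\mathbb E[\Lambda_m;Z>z]=\bar\Phi(z-m)\le e^{-(z-m)^2/2}.$$
Therefore $S(m)\le T(1+bs^{-\alpha})\,s^{(\sqrt\beta+\epsilon)^2}\to0$. ∎

### B.2 Missed Coordinates Cost Risk

Call $A>0$ *$\eta$-hidden* from an estimator if the following holds. Whenever events $E_1,\dots,E_d$, determined by $\hat w$, satisfy $\frac1d\sum_j\mathbb P(E_j\mid w^\star_j=0)\le s$ for all large $d$, then
$$\limsup_d\frac1d\sum_j\mathbb P(E_j\mid w^\star_j=a)\le\eta\qquad\text{for all }|a|\le A.$$

**Lemma 11.** *Let $s\le\frac12$ and $\eta\in(0,1)$. There is $c_\eta>0$, depending only on $\eta,\nu,\rho$, such that if $A$ is $\eta$-hidden and $sA^2\le c_\eta$, then*
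$$\limsup_d\mathbb E\mathcal E(\hat w)\ge(1-\eta)^6\kappa\,\Gamma,\qquad\text{where }\Gamma=\frac{2(sA^2)^{3/2}}{3\nu\sqrt{2\pi}}.$$

*Proof.* We may assume that the left side is less than $\kappa\Gamma$. By Lemma 6(2), $\mathbb E\,e(\hat w)\le\kappa\Gamma/c_0$ for large $d$. Let $E_j=\{|\mathsf N(\hat w)_j|>\eta A\}$. Markov's inequality gives
$$\frac1d\sum_j\mathbb P(E_j\mid w^\star_j=0)\le\frac{2\kappa\Gamma}{c_0\eta^2A^2}\le s.$$
The last step holds for small $c_\eta$, because $\Gamma/A^2$ is a constant times $s\sqrt{sA^2}$.

Define
$$W=\frac1d\sum_j(|w^\star_j|-\eta A)_+^2\,\mathbf 1\{|w^\star_j|\le A\}\,\mathbf 1\{E_j^c\}.$$
Then $W\le e(\hat w)$. Also $W\le A^2\|w^\star\|_0/d$, which is bounded and tends to $sA^2$ in probability. Taking $c_\eta<e_\eta$, we get $\mathbb E\min\{e(\hat w),e_\eta\}\ge\mathbb EW-o(1)$.

For small $c_\eta$ we have $\gamma(a)\ge(1-\eta)\sqrt s/(\nu\sqrt{2\pi})$ on $[-A,A]$. Since $A$ is $\eta$-hidden, Fatou's lemma gives
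$$\liminf_d\mathbb EW\ge(1-\eta)\,s\int_{-A}^A(|a|-\eta A)_+^2\,\gamma(a)\,da\ge(1-\eta)^5\Gamma.$$
Lemma 6(1) completes the proof. ∎

### B.3 Proof of the Lower Bound in Theorem 2

Take $\eta=\frac18$ and $s_0\le8^{-4}$. It suffices to prove a lower bound of order $\min\{1,x\}$ for each of the three summands $x$.

**Third summand.** Choose an absolute constant $\epsilon>0$ with $8(16\epsilon^2)^{1/3}\le\frac1{16}$. By Lemmas 9 and 10(1),
$$A=\min\Big\{\frac{\epsilon\sigma g}{4\sqrt B},\sqrt{\frac{c_\eta}s}\Big\}$$
is $\eta$-hidden from every learner of density at most $b$. Lemma 11 gives $\Omega_{\nu,\rho}(\min\{1,(sg^2/(\delta B))^{3/2}\})$.

**Second summand.** Here the estimator may see all the data. If $Tm^2\le L/2$, Cauchy–Schwarz gives, for every event $E$,
$$Q_m^{\otimes T}(E)\le e^{Tm^2/2}\sqrt{P^{\otimes T}(E)}\le s^{-1/4}\sqrt{P^{\otimes T}(E)}.$$
By Lemma 7, Jensen's inequality and $s^{1/4}\le\eta$, the level $A=\min\{\sigma\sqrt{L/(2T)},\sqrt{c_\eta/s}\}$ is $\eta$-hidden. Lemma 11 gives $\Omega_{\nu,\rho}(\min\{1,(sL/(\delta T))^{3/2}\})$.

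**First summand.** Again the estimator may see all the data. Let $\zeta=\min\{\sigma/(2\sqrt T),\nu/\sqrt s\}$ and
$$\chi(a)=\frac1d\sum_j\mathbb P\big(|\mathsf N(\hat w)_j-a|\ge\zeta\mid w^\star_j=a\big).$$
The distance between $Q_{a/\sigma}^{\otimes T}$ and $Q_{(a+2\zeta)/\sigma}^{\otimes T}$ is at most $\mathrm{TV}(\mathcal N(0,1),\mathcal N(1,1))<\frac12$. By Lemma 7, $\liminf_d[\chi(a)+\chi(a+2\zeta)]\ge\frac12$. Fatou's lemma gives
$$\liminf_d\ 2\int\chi(a)\gamma(a)\,da\ge\frac12\int\min\{\gamma(a),\gamma(a+2\zeta)\}\,da=\bar\Phi(\zeta\sqrt s/\nu)\ge\bar\Phi(1).$$
Since $\mathbb E\,e(\hat w)\ge s\zeta^2\int\chi\gamma$, Lemma 6(2) gives $\Omega_{\nu,\rho}(\min\{1,s/(\delta T)\})$.

The last two arguments also prove the lower bound on $R_{\rm joint}$. ∎

### B.4 Proof of the Lower Bound in Theorem 3

Fix small $\eta,\epsilon>0$, and let $A=\sigma(\sqrt\alpha-\sqrt\beta-\epsilon)\sqrt{2L}$. For small $s$ we have $sA^2\le c_\eta$. By Lemmas 9 and 10(2), $A$ is then $\eta$-hidden from every learner of density at most $b$. Lemma 11 gives
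$$R(b)\ge(1-\eta)^6\,\frac{2r^2h(r\nu)}{3\nu\sqrt\pi}\,(\sqrt\alpha-\sqrt\beta-\epsilon)^3\Big(\frac{sL}{\delta\mathcal I}\Big)^{3/2}.$$
Let $s\to0$, and then let $\eta,\epsilon\to0$. ∎

## C Upper Bounds: Proofs for Section 3

### C.1 Elastic-Net Penalties Reveal Thresholded Gradients

Let $\ell$ be the logistic loss $\phi(u)-yu$ or the loss $-\log p(y\mid u)$. In this appendix $\psi=-\partial_u\ell$, which is bounded and has a bounded derivative. Given a center $v$ and thresholds $\tau_j\in[0,\infty]$, we use the penalty
$$f(w)=\sum_j\Big[\frac d2(w_j-v_j)^2+\tau_j|w_j-v_j|\Big],$$
where $\tau_j=\infty$ forces $w_j=v_j$. The set of minimizers is nonempty and compact. With $G(w)=\sum_i\psi(y_i,x_i^\top w)x_i$, every minimizer satisfies
$$d\,(w_j-v_j)=\operatorname{sign}(G_j(w))\,(|G_j(w)|-\tau_j)_+.\tag{5}$$
Thus $w_j\ne v_j$ exactly when $|G_j(w)|>\tau_j$, and in that case $w_j$ determines $G_j(w)$.

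**Lemma 12.** *Suppose that $v$ is determined by earlier tasks and that the Gram matrix of $(w^\star,v)/\sqrt d$ converges in probability to a deterministic $\Sigma$. Let $(U,U')\sim\mathcal N(0,\Sigma)$, let $y$ be Bernoulli with mean $\pi(U)$ given $(U,U')$, and set*
$$\theta=\delta\,\mathbb E\big[\pi'(U)(\psi(1,U')-\psi(0,U'))\big],\qquad\varsigma^2=\delta\,\mathbb E\,\psi(y,U')^2.$$
*Then there is a standard Gaussian vector $(Z_j)$, independent of the teacher and the earlier tasks, such that the minimizer $w$ satisfies*
$$\sum_{j:\,v_j=0}\big(G_j(w)-\theta w^\star_j-\varsigma Z_j\big)^2=o_P(d).$$

*Proof.* Since $\|X\|_{\rm op}=O_P(1)$, we have $\|G(w)\|=O_P(\sqrt d)$. By (5), $\|w-v\|=O_P(d^{-1/2})$, and so $\|G(w)-G(v)\|=o_P(1)$.

Condition on the teacher and the earlier tasks, and let $\Pi$ project onto $\operatorname{span}(w^\star,v)$. The vector $\boldsymbol\psi=(\psi(y_i,x_i^\top v))_i$ is independent of $X\Pi^\perp$. Hence $\Pi^\perp G(v)=(\|\boldsymbol\psi\|/\sqrt d)\,\Pi^\perp\mathbf Z$ for a standard Gaussian vector $\mathbf Z$ with the stated independence. Here $\|\Pi\mathbf Z\|=O_P(1)$, and $\|\boldsymbol\psi\|/\sqrt d\to\varsigma$ in probability.

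The vector $\Pi G(v)$ is a sum of $n$ independent terms, each with second moment $O(1/d)$. It therefore lies within $O_P(1)$ of its mean. By Stein's lemma, that mean is $(\theta+o_P(1))w^\star$ plus a multiple of $v$. The multiple of $v$ vanishes on the coordinates in the sum. ∎

Write $Y_j=G_j(w)/\varsigma$. To *probe coordinate $j$ at level $\lambda$* means to set $\tau_j=\varsigma\lambda$. The coordinate *responds* if $|Y_j|>\lambda$. By Lemma 12, $Y_j$ behaves as $w^\star_j/\sigma'+Z_j$, with noise level $\sigma'=\varsigma/\theta$. We need two cases.

- With the logistic loss and $v=0$, the noise level is $\sigma_0=1/(2\sqrt\delta\,\mathbb E\pi'(\nu Z))=\Theta_{\nu,\rho}(\delta^{-1/2})$.
- With the loss $-\log p$, both $\theta$ and $\varsigma^2$ tend to $\delta\mathcal I$ as $\mathbb E(U-U')^2\to0$. The noise level then tends to $\sigma$.

### C.2 The Learner

We may assume $b\le b_0$ for a small absolute constant $b_0$, and we take $s_0\le b_0/2$. For larger $b$, run the learner with density $b_0$. At that density $g^2/B\le1/(b_0T)$, so the third summand of Theorem 2 is dominated by the second.

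Unless stated otherwise, the loss is logistic and $v=0$. Coordinates that are not being probed have level $\infty$.

1. **Pilot.** In task 1, probe all coordinates at the level $\lambda_0$ given by $2\bar\Phi(\lambda_0)=b/4$. *Select* those that respond.

2. **Screening.** Skip this step if $T<b^{-1/2}$. Otherwise run rounds $i=1,\dots,J=\lceil B\rceil$, with
$$T_i=\lfloor T/(4i^2)\rfloor,\qquad p_i=b\,i^4/8,\qquad\bar\Phi(\lambda_i)=p_i.$$
All unselected coordinates enter round 1. A coordinate in round $i$ is probed at level $\lambda_i$ for $T_i$ tasks. Let $k^+$ and $k^-$ count its positive and negative responses. It passes the round if $\sqrt{\max\{k^+,k^-\}}\ge\sqrt{T_ip_i}+2$, and is dropped otherwise. Select the coordinates that pass all $J$ rounds.

3. **Estimation.** There remain $N\ge T/2$ tasks. Probe the selected coordinates at level $0$, and let $\bar Y_j$ be the average of their $N$ observations. Set $\bar w_j=\sigma_0\bar Y_j$ if $j$ is selected and $|\bar Y_j|>2\sqrt{L/N}$. Set $\bar w_j=0$ otherwise. Output $r\mathsf N(\bar w)$.

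For Theorem 3 we make one change. Screening uses the loss $-\log p$ and is centered at the pilot estimate $v_j=\sigma_0Y_{1,j}\mathbf 1\{|Y_{1,j}|>\lambda_0\}$. Every coordinate that is screened has $v_j=0$.

**Reduction to one coordinate.** Run the same rule on the ideal observations $w^\star_j/\sigma'+Z_{t,j}$ supplied by Lemma 12. The rule makes finitely many comparisons with fixed thresholds, and the ideal observations have continuous laws. By induction on $t$, the real and ideal runs make different decisions on only $o_P(d)$ coordinates.

The ideal coordinates are i.i.d. with finite second moments, so the exceptional coordinates contribute $o_P(d)$ to squared norms. By the law of large numbers, the densities, the pilot's Gram matrix and $\|\bar w-w^\star\|^2/d$ converge in probability to their ideal expectations. From now on we analyze one ideal coordinate.

**Density.** For $k\sim\mathrm{Bin}(n',p)$ and $x\ge0$, the Chernoff bound and $\mathrm{KL}(p'\|p)\ge(\sqrt{p'}-\sqrt p)^2$ give
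$$\mathbb P\big(\sqrt k\ge\sqrt{n'p}+x\big)\le e^{-x^2},\qquad\mathbb P\big(\sqrt k\le\sqrt{n'p}-x\big)\le e^{-x^2}.\tag{6}$$
A null coordinate therefore passes each round with probability at most $2e^{-4}<1/27$.

In the pilot, a null coordinate is nonzero with probability $b/4$. In a task of round $i$, it is nonzero with probability at most $b/4+2p_i27^{-(i-1)}\le b/2$. During estimation, the probability is at most $b/4+27^{-J}\le b/2$. Hence the density is at most $s+b/2\le b$.

**Error.** Let $M(a)$ be the probability that a coordinate with $w^\star_j=a$ is not selected. Let $\mathrm{MSE}$ be the limit of $\|\bar w-w^\star\|^2/d$.

By (2), null coordinates contribute at most $3s\sigma_0^2/N$. Active coordinates with $\bar w_j\ne0$ contribute at most $s\sigma_0^2/N$. The other active coordinates were either not selected or removed by the final threshold. Using $\gamma\le\sqrt s/(\nu\sqrt{2\pi})$ and (2),
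$$\mathrm{MSE}\le\frac{8s\sigma_0^2}T+\frac{s^{3/2}}{\nu\sqrt{2\pi}}\Big[\int a^2M(a)\,da+C\sigma_0^3\Big(\frac LT\Big)^{3/2}\Big].\tag{7}$$

Let $\mu=|a|/\sigma'$, where $\sigma'$ is the noise level during screening. By symmetry and (6), the coordinate fails round $i$ with probability at most
$$\exp\big(-(\Delta_i-2)_+^2\big),\qquad\Delta_i=\sqrt{T_i}\,(\sqrt{q_i}-\sqrt{p_i}),\qquad q_i=\bar\Phi(\lambda_i-\mu).\tag{8}$$
Given $a$, the pilot and the screening are independent. Also $\lambda_0=\Theta(\sqrt B)$.

### C.3 Proof of the Upper Bound in Theorem 2

Here $\sigma'=\sigma_0$. We claim that
$$\int a^2M(a)\,da\le C\sigma_0^3\big[(g^2/B)^{3/2}+T^{-3/2}\big].\tag{9}$$

If $T<b^{-1/2}$, then $g\ge B/4$. By (2), the pilot alone bounds the integral by $C\sigma_0^3B^{3/2}$, which proves (9).

Now let $T\ge b^{-1/2}$. For small $b_0$ and all $i\le J$,
$$T_i\ge T/(8i^2)\ge\sqrt T,\qquad p_i\le\sqrt b,\qquad\lambda_i\ge\sqrt B/2.$$
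Write $\mu=x\mu_0$ with $\mu_0=8g/\sqrt B$, and suppose $x\ge32$. For each round there are two cases.

- If $\mu\le\lambda_i$, a change of measure gives $q_i\ge p_ie^{\lambda_i\mu-\mu^2/2}\ge p_ie^{\lambda_i\mu/2}\ge p_ie^{2xg}$. Hence
$$\Delta_i\ge\frac{i\sqrt{bT}}8(e^{xg}-1)\ge\frac{i\sqrt{bT}}8\,x\,(e^g-1)=\frac{ix}8,$$
and $\Delta_i-2\ge ix/16$.

- If $\mu>\lambda_i$, then $q_i\ge\frac12$, and $\Delta_i-2\ge\sqrt{T_i}/2$ for small $b_0$.

By (8), screening fails with probability at most $2e^{-(x/16)^2}+Je^{-\sqrt T/4}$. Therefore
$$M(a)\le2e^{-(x/16)^2}+Je^{-\sqrt T/4}\,\mathbb P(|\mu+Z|\le\lambda_0)\qquad(x\ge32).$$
Using $M\le1$ for $x<32$, together with (2),
$$\int a^2M(a)\,da\le C\sigma_0^3\big[\mu_0^3+B^{5/2}e^{-\sqrt T/4}\big].$$
Since $B\le2\log T$, this proves (9).

By (7) and (9), $\mathrm{MSE}$ is at most a constant, depending on $\nu,\rho$, times the sum in Theorem 2. If $\mathrm{MSE}\le\nu^2/2$, apply Lemma 6(3). Otherwise output $0$, whose excess risk is at most $\log2$.

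Finally, $R_{\rm joint}\le R(\frac12)$. At $b=\frac12$ we have $g^2\le2/T$, so the third summand is dominated by the second. ∎

### C.4 Proof of the Upper Bound in Theorem 3

Since $\beta>\frac12\ge\alpha/2$, screening takes place for small $s$. The pilot estimate has limiting mean squared error at most
$$\sigma_0^2\big(\mathbb E[Z^2;|Z|>\lambda_0]+s\,\mathbb E(|Z|+\lambda_0)^2\big),$$
which tends to zero. Hence $\sigma'\to\sigma$.

Uniformly in $i\le J$, we have $\lambda_i=(1+o(1))\sqrt{2\alpha L}$, $T_i=s^{-\beta+o(1)}$ and $T_ip_i\to0$. Fix $0<\epsilon<\sqrt\beta$, and let $A=\sigma'(\sqrt\alpha-\sqrt\beta+\epsilon)\sqrt{2L}$. For $|a|\ge A$,
$$T_iq_i\ge s^{(\sqrt\beta-\epsilon)^2-\beta+o(1)},$$
which grows polynomially in $1/s$. By (8), screening then fails with probability at most $\exp(-s^{-c})$ for some $c>0$. Multiplying by the pilot's miss probability and using (2) gives
$$\int a^2M(a)\,da\le\tfrac23A^3+o(1).$$

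Because $\beta>\frac12$, the other terms of (7) are $o(s^{3/2})$. By Lemma 6(3),
$$R(b)\le(1+o(1))\,\kappa\,\frac{2(sA^2)^{3/2}}{3\nu\sqrt{2\pi}}.$$
Letting $\epsilon\to0$ matches the lower bound of Appendix B.4. ∎

## D Proofs of the Corollaries

**Proof of Corollary 4.** By Theorem 2, $R_{\rm joint}=s^{1+\beta+o(1)}$. We have $B=s^{o(1)}$ and $g=s^{(\beta-\alpha)_+/2+o(1)}$, so the third summand is $s^{\frac32+\frac32(\beta-\alpha)_++o(1)}$. The ratio is $s^{o(1)}$ exactly when $3(\beta-\alpha)_+\ge2\beta-1$. This holds if and only if $\beta\le\frac12$ or $\alpha\le(1+\beta)/3$. ∎

**Proof of Corollary 5.** We show that $\|w_t\|_0\le n$ almost surely. Suppose that a minimizer has support $\mathcal S$ with $|\mathcal S|>n$. The loss is constant along the kernel of the submatrix $X_{t,\mathcal S}$, and this kernel is nontrivial.

If $D>2$, the penalty (1) is strictly concave near $w_t$ along any direction in the kernel. This contradicts minimality.

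If $D=2$, the penalty is linear near $w_t$ on the coordinates in $\mathcal S$. Its gradient, which is nonzero, must then lie in the row space of $X_{t,\mathcal S}$. Given the past, there are finitely many supports and sign patterns, and hence finitely many possible gradients. The row space is a uniformly random proper subspace of $\mathbb R^{\mathcal S}$, so each of these events has probability zero.

The learner therefore has density at most $b=\delta$. Since $bT\le\delta^\epsilon$, we have $g\ge\frac\epsilon2\log(1/\delta)$ and $g^2/B\ge\frac{\epsilon^2}4\log(1/\delta)$. The third summand of Theorem 2 gives the claim. ∎
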